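# Lookahead versus Tree Size in Top-Down Learning on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down learners choose each split of a decision tree from statistics of the node being split. Soltani Moakhar et al. (ICML 2026) studied the most-influential-variable rule on product distributions. The exponent of their size bound contains the product of the target's average and maximum depth, and they asked whether a sum would suffice. We determine, up to one logarithmic factor in the exponent, how far a change of splitting rule can improve such bounds.

A rule has *lookahead* $k$ if it may use, in any way, the means and influences of all subfunctions up to $k$ levels below the node. For targets of average depth $\Delta$, error $\epsilon$, and $k$ up to a small constant multiple of $\Delta/\epsilon$, we show that the best worst-case size is
$$\exp\left(\tilde\Theta\left(\frac{\Delta^2}{(k+1)\epsilon^2}\right)\right).$$
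The lower bound allows unlimited computation and optimal pruning. For bounded $k$, the two exponents agree up to a constant factor. We prove a similar tradeoff for the maximum depth, and another for rules that see $Q$ raw samples per node, with $\log Q$ in the role of $k$.

## 1. Introduction

Decision trees are usually learned from the root down, and a split is rarely reconsidered once it is made. How large the resulting tree is, and what more elaborate search can achieve, have been studied for decades: [1] (Information and Computation'89), [2] (STOC'96), [3] (ITCS'20), [4] (COLT'20), [5] (SODA'21), [6] (JACM'22), [7] (ICML'26).

Soltani Moakhar, Ghahremani, Banihashem and Hajiaghayi [7] consider an arbitrary product distribution and a target tree of depth $D$ and average depth $\Delta$. For the heuristic that splits on the most influential variable, they state the size bound
$$\exp\big(\Delta D\log(e/\epsilon)\big).\tag{1}$$
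They ask whether $\Delta D$ can be lowered to $\Delta+D$ or $\max(\Delta,D)$, and they leave the effect of pruning open.

An example that defeats this heuristic would leave room for a different criterion, or for one that looks a few levels ahead. We therefore ask the question of all such rules at once.

### 1.1 Splitting Rules and Lookahead

The *$k$-profile* of a node lists the mean and all influences of every subfunction obtained by fixing at most $k$ further variables. A *$k$-lookahead rule* chooses the variable at a node from the $k$-profiles of that node and its ancestors. An *output* of the rule is any pruning of the tree it grows, with any leaf labels.

The heuristic of [3, 7], with ties broken by index or at random, has lookahead $0$. The population criteria of ID3, C4.5 and CART have lookahead $1$. Optimizing an impurity or the total influence over subtrees of depth $k$ has lookahead $k$. So does any criterion built from Fourier coefficients of degree at most $k$.

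### 1.2 Our Contributions

Throughout, $C$ is a sufficiently large absolute constant, and
$$\Lambda(d)=\min\Big\{k+1,\ \log\frac{d}{(k+1)\epsilon}\Big\}.$$

**Theorem 1.1 (Main Result).** *Let $\Delta\ge2$, $0<\epsilon\le1/4$ and $d=\Delta/\epsilon$. Let $k\ge0$ be an integer with $d\ge C(k+1)$.*

*(a) There is a product distribution on at most $d^2$ variables under which every $k$-lookahead rule has a hard target of average depth at most $\Delta$: with probability at least $9/10$, every output of error at most $\epsilon$ has size*
$$\exp\Big(\Omega\Big(\frac{d^2}{k+1}\Big)\Big).$$

*(b) For every product distribution there is a $k$-lookahead rule with the following guarantee. On every target of average depth at most $\Delta$, with probability at least $9/10$, it returns a tree of error at most $\epsilon$ and size*
$$\exp\Big(O\Big(\frac{d^2}{k+1}\,\Lambda(d)\Big)\Big).$$

The gap $\Lambda(d)$ is at most $2\log d$. It is constant for bounded $k$, and also for $k=\Theta(d)$ at constant error.

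**Theorem 1.2 (Maximum Depth).** *Let $D\ge C(k+1)$.*

*(a) Under the uniform distribution on at most $D^2$ variables, every $k$-lookahead rule has a hard target of depth at most $D$: with probability at least $9/10$, every output of error at most $1/3$ has size $\exp\big(\Omega(D^2/(k+\log D))\big)$.*

*(b) For every product distribution and $0<\epsilon\le1/3$, some $k$-lookahead rule reaches error $\epsilon$ on every depth-$D$ target, with probability at least $9/10$, at size $\exp\big(O\big(\frac{D^2}{k+1}\Lambda(D)\log\frac1\epsilon\big)\big)$.*

Thus no rule with lookahead $o(D)$ attains the exponent $O(\Delta+D)$, even after pruning. On the other hand, lookahead $k$ divides the quadratic exponent by $k$, up to a logarithm.

Section 5 treats estimated statistics. Errors as small as $2^{-\Omega(D)}$ remove the $\log D$ from Theorem 1.2(a). For rules that see $Q$ raw samples per node, the best exponent is $\tilde\Theta(D^2/\log Q)$.

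As a by-product, (1) cannot hold as stated when $\Delta\ll D$ and $\epsilon$ is small (Appendix B). None of our proofs uses it.

### 1.3 Broader Context of Top-Down Learning

Under the uniform distribution, Blanc, Lange, Qiao and Tan [6] learn size-$s$ trees as size-$s$ trees in almost polynomial time, by searching over alternative splits. Our bounds measure the cost of committing to each split on local information.

Some restriction of this kind is necessary. A learner that could consult other branches might grow the paths of $\mathrm{poly}(2^D,n,1/\epsilon)$ random inputs to full depth, read their labels, and fit a depth-$D$ tree to them.

## 2. Related Works

**Influence-based splitting.** Blanc, Lange and Tan [3] introduced the cost potential that we use. For their heuristic under the uniform distribution, they proved the upper bound $s^{O(\log(s/\epsilon)\log(1/\epsilon))}$ and the lower bound $s^{\tilde\Omega(\log s)}$. The idea of using parities to draw the learner away from selector variables comes from their construction.

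In [5] they bound the expected depth of the same strategy by $O(\Delta\,\mathrm{Inf}(f)/\epsilon^2)$, which corresponds to Theorem 1.1(b) at $k=0$. They show that this is nearly tight for their strategy at constant error, and point out that their example does not exclude other strategies.

**Lookahead.** Lookahead has mostly been studied experimentally [8, 9, 10]. Separations from greedy induction on particular instances are known for one-step lookahead [11] and for trying several top-ranked splits [12]. We know of no earlier worst-case tradeoff between lookahead and size for rules that see influences.

**Lower bounds for classes of rules.** The lower bounds of [13, 14] concern impurity criteria and rules based on one-variable marginals. These rules can already fail on parities, which are easy for influence-based splitting. Our comparison of the learner's path with an uninformed path follows the coupling idea of Tan, Klusowski and Balasubramanian [14].

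**Noise and the OSSS inequality.** Our upper bound starts from the two-function inequality of O'Donnell, Saks, Schramm and Servedio [15]. In [16, 17], inequalities of this type are applied to a smoothed target to find one good variable. We apply the inequality to random restrictions, and use it to score a whole subtree run on a noisy input.

## 3. Preliminaries

**Setting.** Inputs follow $\mu=\mu_1\times\dots\times\mu_n$ on $\{0,1\}^n$, with $p_i=\Pr[x_i=1]\in(0,1)$. The target is $f:\{0,1\}^n\to\{\pm1\}$. No tree repeats a variable on a path. The size of a tree is its number of leaves, and its average depth is its expected number of queries under $\mu$.

A rule picks an unqueried variable at each node. Its choice may depend on the path, the profiles along the path, a random seed, $\mu$, and all numerical parameters. This defines a complete tree $\mathcal T$ of depth $n$, whose truncation at depth $L$ is $\mathcal T_L$. An output is obtained by replacing subtrees of $\mathcal T$ with labeled leaves. In the lower bounds it may be chosen with full knowledge of $f$, so the order of expanding leaves and the stopping condition are unrestricted.

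**Notation.** We identify a node $v$ with its subcube, write $\mu(v)$ for its mass, and write $f_v$ for the restriction of $f$ to it. Let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and set
$$g_i^f(x)=2p_i(1-p_i)\,\mathbf 1[f(x)\ne f(x^{\oplus i})].$$
This function does not depend on $x_i$. Its mean is the influence $\mathrm{Inf}_i(f)$ of [7], the probability that resampling bit $i$ changes $f$. Put $\mathrm{Inf}(f)=\sum_i\mathrm{Inf}_i(f)$.

For an unlabeled tree $T$, let $\mathrm{error}(T)$ be the error of its best labeling, and let
$$\mathrm{cost}(T)=\sum_{\text{leaves }v}\mu(v)\,\mathrm{Inf}(f_v)=\sum_i\mathbb E\big[g_i^f(x)\,\mathbf 1[T\text{ does not query }i\text{ on }x]\big].\tag{2}$$
Neither quantity increases when $T$ is extended.

If $f$ has a tree of depth $D$ and average depth $\Delta$, then
$$\mathrm{Inf}(f)\le\Delta,\qquad \mathrm{cost}(T)\le 2D\cdot\mathrm{error}(T).\tag{3}$$
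The first bound holds because bit $i$ can matter at $x$ only if the target's tree queries it. For the second, let $\beta$ be the minority value of $f_v$. By symmetry of resampling, $\mathrm{Inf}_i(f_v)\le2\Pr[f=\beta\text{ and the target's tree queries }i\mid v]$. Now sum over $i$ and average over the leaves.

## 4. Main Theoretical Results

We first describe the hard targets and the matching algorithm. We then prove the lemmas behind each bound and combine them.

### 4.1 The Hard Targets

Let $w\ge1$ be an integer, $q=2^{-w}$ and $m=8/q$. Take disjoint groups $X_1,\dots,X_m$ of $N$ variables each. On group $X_j$ place a random *gadget* $G_j:\{0,1\}^{X_j}\to\{0,\pm1\}$. The gadgets are independent, and $\Pr_{G_j,x}[G_j(x)\neq0]=q$. The target is
$$f(x)=\text{the first nonzero value among }G_1(x),\dots,G_m(x),\ \text{ or }+1\text{ if there is none.}$$
In each gadget, a few variables decide whether it is nonzero. A tree that knows which they are can pass through the list cheaply. A rule will have to search a constant fraction of each group to find them.

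**The code gadget.** Let $\mu$ be uniform. Let $N=2^{15}t$ for an integer $t$, assume $N\ge16(k+w)$, and put $k_r=k+r$. Choose $a_1,\dots,a_w\in\mathbb F_2^N$ so that:

- $a_r$ is supported on the first $8k_r$ coordinates;
- every vector in $a_r+\mathrm{span}(a_1,\dots,a_{r-1})$ has weight at least $2k_r$.

The Gilbert–Varshamov argument supplies these vectors in turn. In $\mathbb F_2^{8k_r}$, the balls of radius $2k_r$ about the previous span cover at most $2^{r-1}2^{6.5k_r}<2^{8k_r}$ points.

Let $a_0$ be the all-ones vector, and define
$$G(z)=(-1)^{a_0\cdot z}\,\mathbf 1[a_1\cdot z=\dots=a_w\cdot z=0].$$
Then $G_j$ is $G$ applied to the variables of $X_j$ in a uniformly random order $\pi_j$.

### 4.2 The Noisy Planning Algorithm

Fix an integer $\ell$ and a noise rate $\eta\in(0,1]$. Draw a set $A$ containing each variable independently with probability $\eta$. The *noisy copy* $y$ of $x\sim\mu$ agrees with $x$ outside $A$ and is resampled on $A$.

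A *plan* for a subfunction $h$ is a labeled tree $P$ of depth at most $\ell$ on its free variables. Let $R_i^P(y)$ indicate that $P$ queries $i$ on $y$. This indicator does not depend on $y_i$. Define
$$W_h(P)=\Pr[P(y)\ne h(x)]-\eta\sum_i\mathbb E\big[R_i^P(y)\,g_i^h(x)\big].$$
The first term is the error of the plan when it is steered by $y$. The sum is the cost that its queries remove.

In the orthonormal basis $\chi_S=\prod_{i\in S}\chi_i$, with $\chi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$, we have
$$W_h(P)=\frac12-\sum_S(1-\eta)^{|S|}\Big(\frac12\widehat P(S)\widehat h(S)+\eta\sum_i\widehat{R_i^P}(S)\,\widehat{g_i^h}(S)\Big).\tag{4}$$
Let $W_h^{\le k}$ keep only the terms with $|S|\le k$.

The $k$-profile determines $W_h^{\le k}$. Indeed, $\widehat h(S)$ is determined by the means of $h$ under the assignments to $S$. For $i\notin S$, the coefficient $\widehat{g_i^h}(S)$ is determined by the influences of $i$ under those assignments. For $i\in S$ it is zero.

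> **Algorithm 1: NoisyPlanDT$(\ell,\eta,J)$**
>
> Start from a single leaf. In each of $J$ rounds, do the following at every leaf $v$.
>
> 1. Find a plan $P_v$ minimizing $W^{\le k}_{f_v}$.
> 2. Draw fresh noise $(A,y_A)$.
> 3. Replace $v$ by the tree that walks down $P_v$ as follows. At a node labeled $i$, query $x_i$. Continue to the child given by $y_i$ if $i\in A$, and by $x_i$ otherwise.
>
> Return the tree with majority labels.

This is a $k$-lookahead rule, and the returned tree has depth at most $J\ell$.

### 4.3 Proof of the Main Theorems

We begin with the lower bound. Given an integer $t\le N$, put $L=\lfloor mt/800\rfloor$. Draw the target, grow $\mathcal T$, and let $v$ be the depth-$L$ node reached by an independent $x\sim\mu$. Let $H_j$ be the event that $v$ fixes at least $t$ variables of $X_j$, and let $\bar G_j(v)$ be the mean of $G_j$ on $v$. We say the gadgets are *hidden* from the rule if
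$$\mathbb E\,|\bar G_j(v)|\le q\big(\Pr[H_j]+10^{-3}\big)\quad\text{for every }j.\tag{5}$$

The first lemma applies to any gadgets.

**Lemma 4.1 (Hidden Gadgets Force a Large Tree).**

*(i) If the gadgets are hidden, then some fixed target in their support has $\mathrm{error}(\mathcal T_L)\ge0.4$ with probability at least $9/10$.*

*(ii) For any target, if all $p_i\in[p,1-p]$ and $\mathrm{error}(\mathcal T_L)\ge0.39$, then every output of error at most $1/3$ has at least $(1-p)^{-L}/20$ leaves.*

*Proof.* Write
$$f=\sum_jG_j\prod_{j'<j}\mathbf 1[G_{j'}=0]+\prod_j\mathbf 1[G_j=0].$$
The groups are independent on every subcube, so
$$|\mathbb E[f\mid v]|\le\sum_j|\bar G_j(v)|+\Pr[\text{all gadgets vanish}\mid v].$$
At most $L/t$ of the events $H_j$ occur together. Hence (5) gives
$$\mathbb E\big[1-2\,\mathrm{error}(\mathcal T_L)\big]\le \frac{qL}{t}+\frac{mq}{1000}+(1-q)^m\le0.01+0.008+e^{-8}<0.02.$$
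Markov's inequality and averaging over the target prove (i).

For (ii), an output agrees with a labeling of $\mathcal T_L$ except on its leaves deeper than $L$. These leaves must have total mass at least $0.39-1/3>1/20$, and each has mass at most $(1-p)^L$. ∎

The next three lemmas concern the code gadget.

**Lemma 4.2 (Depth of the Target).** *The target has a tree of depth at most $8m(k+w)+N$ and average depth at most $m(k+2)+N$.*

*Proof.* Visit the gadgets in order. In each, test $a_1,a_2,\dots$ until a check fails. If all checks pass, read the rest of the group and output its parity.

Performing $r$ checks costs at most $8(k+r)$ queries. The vectors $a_r$ are linearly independent, so the expected number of checks per visited gadget is at most $2$. The expected number of visited gadgets is at most $1/q=m/8$. ∎

Call a node *$j$-safe* if it fixes at most $t$ variables of $X_j$ and, for every $r\in[w]$, fewer than $k_r$ of the first $8k_r$ variables in the order $\pi_j$. Ancestors of $j$-safe nodes are $j$-safe.

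**Lemma 4.3 (Safe Nodes Reveal Nothing).** *Fix all gadgets except $G_j$. At a $j$-safe node, $G_j$ is nonzero with probability exactly $q$, and the $k$-profile is the same for every order $\pi_j$ that makes the node $j$-safe.*

*Proof.* Let $u$ extend the node by at most $k$ variables. Every nontrivial combination of $a_0,\dots,a_w$ has a coordinate in its support that $u$ leaves free:

- If it involves $a_0$, its weight is at least $N-8k_w\ge N/2>t+k$.
- Otherwise, let $r$ be its largest index. It has at least $2k_r$ ones among the first $8k_r$ coordinates, of which $u$ fixes fewer than $k_r+k$.

So $\Sigma(z)=(a_0\cdot z,\dots,a_w\cdot z)$ is uniform on $\mathbb F_2^{w+1}$ given $u$. In particular, $G_j$ takes the values $0,1,-1$ with probabilities $1-q,\ q/2,\ q/2$. This law and the other gadgets determine the mean of $f_u$ and the influences outside $X_j$.

Now let $i\in X_j$ be free. Fix the variables outside $X_j$ so that the earlier gadgets vanish, and let $\beta$ be the value of the list after $G_j$. Then $f=-\beta$ for exactly one value of $\Sigma$. Flipping bit $i$ shifts $\Sigma$ by a nonzero vector, because $a_0$ is all ones. So the flip changes $f$ with probability exactly $2\cdot2^{-w-1}=q$, and
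$$\mathrm{Inf}_i(f_u)=\frac q2\,\Pr[G_1=\dots=G_{j-1}=0\mid u].$$
This does not depend on the position of $i$ in $\pi_j$. ∎

**Lemma 4.4 (The Gadgets Stay Hidden).** *The code gadgets are hidden from every $k$-lookahead rule.*

*Proof.* Fix the seed and all gadgets except $G_j$. Grow an *ideal tree* by giving the rule, at each node, the profile that the node would have if it were $j$-safe. Stop a branch at depth $L$, or as soon as it fixes $t$ variables of $X_j$. By Lemma 4.3, this tree does not depend on $\pi_j$.

Let $u$ be the ideal leaf reached by $x$, and let $\mathcal E$ be the event that $u$ is $j$-safe. Since $u$ is independent of $\pi_j$,
$$\Pr[\neg\mathcal E]\le\sum_{r=1}^w\binom{8k_r}{k_r}\Big(\frac tN\Big)^{k_r}\le\sum_{r\ge1}\Big(\frac{8e}{2^{15}}\Big)^r<10^{-3}.$$

On $\mathcal E$, the real and ideal profiles agree along the path to $u$, so $u$ is a node of $\mathcal T$. In that case $H_j$ holds exactly when $u$ fixes $t$ variables of $X_j$, and $\Pr[G_j(x)\ne0\mid u,\pi_j]=q$. Therefore
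$$\Pr[\mathcal E,\ H_j,\ G_j(x)\ne0]\le q\Pr[H_j],\qquad \Pr[\neg\mathcal E,\ G_j(x)\ne0]=q-q\Pr[\mathcal E]<10^{-3}q.$$

If $H_j$ fails, then $v$ leaves free a variable beyond position $8k_w$ of $\pi_j$. Flipping it negates $G_j$, so $\bar G_j(v)=0$. Thus $\mathbb E|\bar G_j(v)|\le\Pr[H_j,\ G_j(x)\ne0]$, and (5) follows. ∎

We turn to the upper bound. It uses the following published result, with the discrete metric on $\{\pm1\}$.

**Lemma 4.5 (Two-Function OSSS, [15, Theorem 3.2]).** *Let $x,x'$ be independent samples from a product distribution, $P$ a labeled decision tree, and $h$ a Boolean function. Then*
$$\Pr[P(x')\ne h(x)]\le\Pr[P(x)\ne h(x)]+\sum_i\Pr[P\text{ queries }i]\cdot\mathrm{Inf}_i(h).$$

It implies that a plan whose predictions are badly hurt by noise must remove a large amount of cost.

**Lemma 4.6 (Noise Is Paid For by Influence).** *For every $h$ and every plan $P$, we have $W_h(P)\le\Pr[P(x)\ne h(x)]$.*

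*Proof.* Condition on $A$ and on the bits of $x$ outside $A$. Then $x_A$ and $y_A$ are independent, so Lemma 4.5 applies to the restrictions of $P$ and $h$. By this independence, its term for $i\in A$ is the conditional mean of $R_i^P(y)g_i^h(x)$. Averaging gives
$$\Pr[P(y)\ne h(x)]\le\Pr[P(x)\ne h(x)]+\sum_i\mathbb E\big[\mathbf 1[i\in A]\,R_i^P(y)\,g_i^h(x)\big].$$
Neither $R_i^P$ nor $g_i^h$ depends on coordinate $i$. So $\mathbf 1[i\in A]$ is independent of their product and contributes the factor $\eta$. ∎

Let $e_r$ and $c_r$ be the expected error and cost after $r$ rounds of Algorithm 1.

**Lemma 4.7 (Progress over Rounds).** *Suppose $\mathrm{Inf}(f)\le\ell$, and some tree of depth at most $\ell$ has error $\theta$. Then for all $r\ge0$ and $J\ge1$,*
$$e_{r+J}\le\frac{\eta c_r}{J}+\theta+\xi,\qquad\text{where }\ \xi=(1+2\eta\ell)(1-\eta)^{k+1}.$$

*Proof.* Consider one round at a leaf $v$, and put $h=f_v$. The attached tree queries $i$ exactly when $R_i^{P_v}(y)=1$. For fixed noise, $P_v(y)$ is a labeling of its leaves. By (2), the attached tree therefore satisfies
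$$\mathbb E[\mathrm{error}+\eta\cdot\mathrm{cost}]\le\eta\,\mathrm{Inf}(h)+W_h(P_v).\tag{6}$$

Every plan has $\sum_i\|R_i^P\|_2^2\le\ell$, and $\sum_i\|g_i^h\|_2^2\le\mathrm{Inf}(h)$. Cauchy–Schwarz in (4) gives
$$|W_h(P)-W_h^{\le k}(P)|\le(1-\eta)^{k+1}\Big(\frac12+\eta\sqrt{\ell\,\mathrm{Inf}(h)}\Big).$$

The assumed tree restricts to a plan at $v$. Let $\theta_v$ be its error there. By the choice of $P_v$ and Lemma 4.6,
$$W_h(P_v)\le\theta_v+(1-\eta)^{k+1}\Big(1+2\eta\sqrt{\ell\,\mathrm{Inf}(h)}\Big).\tag{7}$$

Averaged over the leaves, $\theta_v$ equals $\theta$ and $\mathrm{Inf}(f_v)$ is at most $\ell$. Jensen's inequality now yields
$$e_{r+1}+\eta c_{r+1}\le\eta c_r+\theta+\xi.$$
Sum this over $J$ consecutive rounds, and use that the error never increases. ∎

*Proof of Theorems 1.1(b) and 1.2(b).* Put $\gamma=\epsilon/10$. For $\ell\ge k+1$, set
$$\lambda=\frac{\ell}{k+1},\qquad \eta=\min\Big\{1,\ \frac{2\ln(12\lambda/\gamma)}{k+1}\Big\}.$$
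Then $\eta\ell\ge1$. If $\eta=1$, then $\xi=0$. Otherwise, with $a=\eta(k+1)$,
$$\xi\le(1+2a\lambda)e^{-a}\le3\lambda e^{-a/2}=\gamma/4.$$

For Theorem 1.1(b), take $\ell=\lceil4\Delta/\gamma\rceil$. Truncating the target's tree at depth $\ell$ gives $\theta\le\Delta/\ell\le\gamma/4$. With $J=\lceil\eta\ell\rceil$, Lemma 4.7 and (3) give $e_J\le\gamma$. The depth is at most $2\eta\ell^2=O(d^2\Lambda(d)/(k+1))$.

For Theorem 1.2(b), take $\ell=D$, so that $\theta=0$. With $J_0=\lceil4\eta D\rceil$, Lemma 4.7 and (3) give
$$e_{r+J_0}\le e_r/2+\gamma/4.$$
After $\lceil\log_2(1/\gamma)\rceil$ blocks of $J_0$ rounds, the expected error is at most $\gamma$ and the depth is $O(\eta D^2\log(1/\epsilon))$.

In both cases the size is at most $2^{\text{depth}}$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/10$. ∎

*Proof of Theorem 1.2(a).* Let $m$ be the largest power of two with $8m(k+\log_2D)\le D/2$. Let $N$ be the largest multiple of $2^{15}$ that is at most $D/2$. For large $C$ we have $m\ge16$ and $N\ge16(k+w)$.

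By Lemma 4.2 the target has depth at most $D$. Lemmas 4.1 and 4.4 give size at least $2^L/20$, where $L=\Omega(mN)=\Omega(D^2/(k+\log D))$. ∎

*Proof of Theorem 1.1(a).* Choose $m$ and $N$ in the same way, now subject to $m(k+2)\le d/12$ and $N\le d/12$. The target $f$ has average depth at most $d/6$. As above, error $1/3$ requires size $\exp(\Omega(d^2/(k+1)))$.

Add a variable $x_0$ with $\Pr[x_0=1]=3\epsilon$. Let $f'$ equal $f$ when $x_0=1$, and $+1$ otherwise. Its average depth is at most $1+3\epsilon d/6\le\Delta$.

Profiles of $f'$ can be computed from those of $f$. A restriction that fixes $x_0$ leaves a subfunction of $f$ or a constant. For any other restriction $u$ and any $i\ne0$,
$$\mathbb Ef'_u=1-3\epsilon+3\epsilon\,\mathbb Ef_u,\qquad \mathrm{Inf}_i(f'_u)=3\epsilon\,\mathrm{Inf}_i(f_u),\qquad \mathrm{Inf}_0(f'_u)=6\epsilon(1-3\epsilon)\Pr[f_u=-1].$$

So a $k$-lookahead rule for $f'$ gives one for $f$: simulate it, and answer $1$ when it queries $x_0$. An output for $f'$ of error at most $\epsilon$ restricts at $x_0=1$ to an output for $f$ that is no larger and has error at most $1/3$. ∎

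## 5. Implications for Practical Implementations

An implementation has to estimate its statistics. We first allow small errors in the profile, and then give the rule the samples themselves.

### 5.1 Rules with Approximate Scores

**Theorem 5.1.** *Let $D\ge C(k+1)$, and let each profile entry be subject to an adversarial additive error of at most $2^{-D/300}$. Then Theorem 1.2(a) holds with size $\exp(\Omega(D^2/(k+1)))$.*

*Proof sketch; the full proof is in Appendix A.1.* The tree of Lemma 4.2 rarely exceeds a constant multiple of its bound on average depth. We truncate it there and report the profiles of the untruncated target. ∎

### 5.2 Rules That Work from Samples

The implementation in [7] estimates scores from labeled pairs that differ in one coordinate. Accordingly, a *$Q$-sample rule* makes up to $Q$ requests at each node. In a request it names a free variable $i$. It then receives a fresh $z$ drawn from $\mu$ conditioned on the node, together with $f(z)$ and $f(z^{\oplus i})$.

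The split may be any function of the seed and the data collected along the path. Outputs are defined as before.

**Theorem 5.2 (Samples versus Size).**

*(a) Let $0<p\le1/2$, $Q\ge1$, $D\ge C\log(2QD)/p$ and $n\ge D^2$. Let $\mu$ be any product distribution with all $p_i\in[p,1-p]$. Every $Q$-sample rule has a hard target of depth at most $D$: with probability at least $9/10$, every output of error at most $1/3$ has size*
$$\exp\Big(\Omega\Big(\frac{p^2D^2}{\log(QD)}\Big)\Big).$$

*(b) For every product distribution and every $k<D$, the bound of Theorem 1.2(b) is attained by an output of a $Q$-sample rule with $Q=\mathrm{poly}(n,D,1/\epsilon)\cdot D^{2k}$.*

*Proof sketch; the full proofs are in Appendices A.2 and A.3.* For (a), we replace the code by a random table indexed by a hidden set of key variables. The table is tuned so that flipping a key variable and flipping any other variable of the group give identically distributed labels. For (b), we estimate the coefficients in (4) and show that $W^{\le k}$ is stable uniformly over plans. ∎

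Fix $p$ and $\epsilon$, and let $D^2\le n\le\mathrm{poly}(D)$. For $Q$ between a large enough polynomial in $D$ and $2^{cD}$, with $c>0$ small, the best exponent lies between $\Omega(D^2/\log Q)$ and $O(D^2\log^2D/\log Q)$.

## 6. Conclusion

The quadratic exponent in the guarantees for influence-based splitting is unavoidable for rules with bounded lookahead, whatever their criterion and however the tree is pruned. Up to logarithms, dividing the exponent by $k$ takes $k$ levels of lookahead, or a number of samples per node exponential in $k$. Either resource suffices on every product space.

## 7. Limitations

Algorithm 1 searches over all plans and is given a depth bound. It shows that the lower bound is nearly tight, but it does not improve the running time of [6].

Theorem 5.2(a) does not cover arbitrary label queries, or the labels of several neighbors of one sample. The implementation in [7] also lets the amount of data at a node depend on other branches, so it is not literally a $Q$-sample rule.

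## 8. Future Direction

We do not know whether the factor $\Lambda(d)$ can be removed from Theorem 1.1(b), or whether every rule needs the factor $\log(1/\epsilon)$ in Theorem 1.2(b). It would also be interesting to find an efficiently computable criterion that gains the same factor from lookahead.

## Appendix Roadmap

Appendix A proves the results of Section 5. Appendix B compares our bounds with (1) in two regimes.

## A. Omitted Proofs

### A.1 Proof of Theorem 5.1

Use the code gadget. Let $m$ be the largest power of two with $m(k+2)\le D/64$, and let $N$ be the largest multiple of $2^{15}$ that is at most $D/2$. Then $L=\Omega(D^2/(k+1))$. Let $f$ be the target that Lemmas 4.1(i) and 4.4 give for the rule when it receives exact profiles.

Let $r_j$ be the number of checks that the tree of Lemma 4.2 would perform in gadget $j$. The $r_j$ are independent, and each is dominated by a geometric variable of mean $2$. Hence $\mathbb E\,2^{r_j/2}<4$.

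The tree makes at most $8mk+8\sum_jr_j+N$ queries, so exceeding $D$ requires $\sum_jr_j>3D/64$. Since $m\le D/128$, this has probability at most
$$4^m\,2^{-3D/128}\le2^{-D/128}=:\zeta.$$
Truncating the tree at depth $D$ therefore gives a target $\tilde f$ with $\Pr[f\ne\tilde f]\le\zeta$.

Call a node $v$ *bad* if $\Pr[f\ne\tilde f\mid v]>\sqrt\zeta$. At any other node, the profile entries of $f$ and $\tilde f$ differ by at most $2^{k+1}\sqrt\zeta\le2^{-D/300}$. On target $\tilde f$, the adversary reports the profile of $f$ at these nodes and the true profile at bad nodes.

For each seed, the trees grown on $f$ and $\tilde f$ agree down to the first bad node on each path. Those nodes are disjoint, so their total mass is at most $\sqrt\zeta$. With probability at least $9/10$, the depth-$L$ error on $\tilde f$ is thus at least $0.4-\sqrt\zeta-\zeta\ge0.39$. Apply Lemma 4.1(ii). ∎

### A.2 Proof of Theorem 5.2(a)

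**The table gadget.** Put $b=16\lceil\ln(QD)/p\rceil$. Let $m$ be the largest power of two with $2mb\le D$, so that $m\ge16$ for large $C$. Set $q=8/m$, $N=(m+1)b$ and $t=N/16$. The $m$ groups use at most $D^2$ variables.

In group $X_j$, choose a uniformly random *key set* $B$ of size $b$. For each key $\kappa\in\{0,1\}^B$, choose independently:

- a value $\sigma_\kappa\in\{0,1,-1\}$, with law $\nu=(1-q,\ q/2,\ q/2)$;
- a set $S_\kappa$, obtained by deleting $4b$ uniformly random elements of $X_j\setminus B$.

Each non-key variable is missing from $S_\kappa$ with probability $4/m=q/2$. Define
$$G_j(z)=\sigma_{z_B}\prod_{i\in S_{z_B}}(-1)^{z_i}.$$
Reading all keys and then one parity computes the target in depth at most $2mb\le D$.

We now verify (5). Fix the seed and the other gadgets. Follow the path of $x$ until it has depth $L$ or fixes $t$ variables of $X_j$.

**Answers at new keys.** A request uses the keys $z_B$ and $(z^{\oplus i})_B$. Suppose neither has been used before. We claim that its two labels can be simulated without knowing $B$:

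- If $i\notin X_j$, use one fresh draw from $\nu$ as the value of $G_j$ at both points.
- If $i\in X_j$, use two independent draws.

This is immediate for $i\notin X_j$ and for $i\in B$. Let $i\in X_j\setminus B$. If an earlier gadget is nonzero at $z$, the labels do not involve $G_j$. Otherwise let $\beta$ be the value of the list after $G_j$. Each label equals $-\beta$ with probability $q/2$. Both do so exactly when $G_j(z)=-\beta$ and $i\notin S_{z_B}$, which has probability $(q/2)^2$. So the two labels are independent, as in the simulation.

**The ideal experiment.** Answer every request by this simulation. Replace the indicator of $G_j(x)\ne0$ by an independent coin of bias $q$, and draw $B$ independently of everything else.

A *collision* occurs if two different requests share a key, or if a request uses $x_B$. Consider the record consisting of $B$, $x$, the requests, their answers and the indicator. By the claim, each collision-free record has the same probability in the real and ideal experiments. Their total variation distance is therefore at most the ideal probability of a collision.

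In the ideal experiment the path is independent of $B$. It fixes at least half of $B$ with probability at most $2^b(t/N)^{b/2}=2^{-b}$. Until it does, each key of a new request equals any given value with conditional probability at most $(1-p)^{b/2}$.

There are at most $QL$ requests, and $L\le D^2$. So the collision probability is at most
$$\zeta:=(4Q^2L^2+1)(1-p)^{b/2}\le5D^{-4}.$$
The coin is independent of $H_j$ in the ideal experiment. Hence, in the real one,
$$\Pr[H_j,\ G_j(x)\ne0]\le q\Pr[H_j]+2\zeta.$$

**Conclusion.** If $H_j$ fails, every $S_\kappa$ has at least $(m-4)b-t\ge b$ variables free at $v$. Then $|\bar G_j(v)|\le(1-2p)^b\le\zeta$. Altogether,
$$\mathbb E|\bar G_j(v)|\le q\Pr[H_j]+3\zeta.$$
Since $q\ge1/D$, this implies (5). Lemma 4.1 gives size at least $e^{pL}/20$, where $L=\Omega(D^2/b)$. ∎

### A.3 Proof of Theorem 5.2(b)

Take $\ell=D$. A plan $P$ is a signed sum of the indicators of its leaves, and $R_i^P$ is the sum of the indicators of its nodes labeled $i$.

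Suppose a node $u$ fixes the set $F_u$, and write $\chi_S(u)$ for the value of $\chi_S$ on $u$ when $S\subseteq F_u$. Then $\widehat{\mathbf 1_u}(S)=\mu(u)\chi_S(u)$ for such $S$, and all other coefficients vanish. Therefore
$$\sum_{|S|\le k}|\widehat{\mathbf 1_u}(S)|\le D^k\,\mu(u)\prod_{i\in F_u}\Big(1+\frac{|\chi_i(u)|}{D}\Big).$$

Since $\mathbb E|\chi_i|\le1$, induction on $r$ shows that the right side sums to at most $D^k(1+1/D)^r$ over the nodes of depth $r$. So the coefficients of degree at most $k$ of $P$ and of all the $R_i^P$ have total absolute value at most
$$M=e(D+1)D^k.$$

At each leaf $v$ and in each round, put $h=f_v$. Estimate all $\widehat h(S)$ and $\widehat{g_i^h}(S)$ with $|S|\le k$ to within $\gamma/(16M)$. The unbiased estimators $h(z)\chi_S(z)$ and $g_i^h(z)\chi_S(z)$ have second moment at most $1$. By the median-of-means bound,
$$O\big(nM^2\gamma^{-2}(k+1)\log(n/\gamma)\big)$$
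requests make all estimates accurate with probability at least $1-\gamma/8$.

When the estimates are accurate, they give $W_h^{\le k}$ to within $\gamma/16$ for every plan. When they are not, we still have $W_h(P_v)\le1$. So (7) holds in expectation with an extra term $\gamma/4$.

The proof of Theorem 1.2(b) now gives expected error at most $3\gamma/2$, and we take $\gamma=\epsilon/20$. A node may remain a leaf for several rounds, which multiplies its number of requests by at most $O(D\log(1/\epsilon))$. ∎

## B. Worked Examples: Balanced and Unbalanced Trees

### B.1 Balanced Trees

A depth-$D$ target can be padded to a full binary tree with $s=2^D$ leaves and $\Delta=D$. At constant error, (1) then reads $s^{O(\log s)}$.

For bounded lookahead, every rule needs size $s^{\Omega(\log s/\log\log s)}$ with exact profiles, by Theorem 1.2(a). It needs size $s^{\Omega(\log s)}$ with profiles accurate to $s^{-1/300}$, by Theorem 5.1. With lookahead $\sqrt{\log s}$, Algorithm 1 reaches size $s^{O(\sqrt{\log s}\,\log\log s)}$, and $s^{\Omega(\sqrt{\log s})}$ is necessary.

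### B.2 Highly Unbalanced Trees

Take $k=0$ and $\Delta=2$ in Theorem 1.1(a), so that $d=2/\epsilon$. By Lemma 4.2, the tree for $f'$ has depth $O(d\log d)$ and average depth at most $2$.

The bound (1) would give size $\exp(O(d\log^2d))$. Every rule with lookahead $0$, including the heuristic of [7], needs size $\exp(\Omega(d^2))$ on some such target. So (1) fails as $\epsilon\to0$.

The proof in [7] uses the inequality $\Delta(f_v)\le\Delta$ for every leaf $v$, where $\Delta(f_v)$ is the average depth of the restricted tree. This holds on average over the leaves, but it fails here at the node $x_0=1$. The step is valid when $\Delta$ is replaced by $D$, so the case of full binary trees is unaffected.
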